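# A Sharp Asymptotic Approximation Threshold for Optimal Timelines of Independent Cascades on Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal temporal resolution problem (OTR) merges and splits time steps so as to make observed network events most likely. DiTursi, Kaminski and Bogdanov proved it NP-hard and gave a 1/2-approximation for one two-way split, but no guarantee for the whole problem. We determine its approximability to first order for their independent cascade model. Let $p_n>p_e$ be the probabilities of neighbor and spontaneous activation, let $\Lambda=\ln(p_n/p_e)$, and let $K=\min\{1/p_n,\Lambda+2\}$. A randomized linear-time algorithm loses at most $\ln K+3$ per event in expected log-likelihood. For large $K$ and directed networks, no polynomial-time algorithm achieves loss $\ln K-2\ln\ln K-O(1)$ unless NP ⊆ BPP.**

**That algorithm may reorder events, as the definition of OTR permits. We also treat the case where the input order must be kept, assuming $p_e\le p_n/2$ and measuring log-likelihood gain over the one-step timeline. There we improve the ratio for a two-way split to 0.52. For the whole timeline we obtain ratio 1/4, rising to $1/2-O(\ln\Lambda/\Lambda)$ for large $\Lambda$.**

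***Index Terms*—Temporal networks, Timeline reconstruction, Independent cascade, Hardness of approximation**

## I. Introduction

The timestamps of a recorded cascade reflect how the data was collected, and need not match the steps in which the cascade spread. DiTursi, Kaminski and Bogdanov [1] proposed to correct them by maximum likelihood, aggregating some periods and disaggregating others. They showed that this problem, OTR, is NP-hard, as is the optimal disaggregation (OD) of one period. Their approximation guarantee covers the split of one period into two (2-OD). NP-hardness alone does not even exclude an approximation scheme. *How close to the most likely timeline can an efficient algorithm get?*

An example shows the difficulty. Under the independent cascade (IC) model, an activation is explained only by neighbors activated one step earlier. Take a chain of $k$ users and $f$ further users who each follow the whole chain. Spreading the chain over $k$ steps explains all its events but the first, and leaves each follower one possible cause. Collapsing the chain into one step makes $k-1$ more events spontaneous, which costs $(k-1)\Lambda$ in log-likelihood. In exchange, each follower has $k$ possible causes, which gains about $f\ln k$ when $kp_n$ is small. We show that this tradeoff sets the approximation threshold.

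Our contributions, all for the IC model of [1], are the following.

• **Threshold:** As $K\to\infty$, the least log-likelihood loss per event achievable for OTR on directed networks in polynomial time is $(1+o(1))\ln K$, unless NP ⊆ BPP. The best ratio for the log-likelihood gain is $1-(1+o(1))\ln K/\Lambda$. A linear-time algorithm attains both (Theorem 1).

• **Hardness for all parameters:** For every fixed $0<p_e<p_n<1$, OD and OTR on directed networks have no approximation scheme unless P = NP (Theorem 2).

• **Order-preserving guarantees:** For $p_e\le p_n/2$, we beat the ratio 1/2 for 2-OD (Theorem 4) and give constant ratios for OD and order-preserving OTR (Theorem 5). Unless P = NP, the last two problems admit no ratio tending to 1 as $\Lambda$ grows (Theorem 3).

## II. Preliminaries: The Cascade Model

We identify the $n$ events $\mathbb X$ of a cascade with their nodes, and let $G=(\mathbb X,E)$ be the simple directed network on them. Our algorithms treat an undirected edge as two arcs. Event $v$ has in-neighbor set $\mathrm{In}(v)$, of size $d_v$.

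A *timeline* is a map $\tau:\mathbb X\to\mathbb Z$. The *parents* of $v$ are its in-neighbors at step $\tau(v)-1$, and $c_v$ is their number. An event without parents is *spontaneous*. For fixed $0<p_e<p_n<1$, the likelihood is the product of the event likelihoods of [1, Sec. II]:

$$\mathcal L(\tau)=\prod_v\ell(c_v),\qquad \ell(0)=p_e,\qquad \ell(c)=1-(1-p_n)^c\quad(c\ge1).$$

We do not treat the variant in [2], which also has factors for non-activations.

Approximation ratios need a nonnegative objective, as does the submodular maximization theorem [3] used in [1]. Following [2], we measure improvement over the timeline with a single step. The *gain* is

$$\Gamma(\tau)=\ln\frac{\mathcal L(\tau)}{p_e^{\,n}}=\sum_v g(c_v),\qquad g(c)=\ln\frac{\ell(c)}{p_e}.$$

Let $\Gamma^\star$ be the optimum. An algorithm has *ratio* $\alpha$ if $\mathbb E\Gamma\ge\alpha\Gamma^\star$, and *loss* $\Delta$ if $\mathbb E\Gamma\ge\Gamma^\star-\Delta n$. Loss is a difference of log-likelihoods, so it does not depend on the baseline.

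Throughout, $\Lambda=\ln(p_n/p_e)$ and $K=\min\{1/p_n,\Lambda+2\}$. The function $g$ is increasing, with $g(0)=0$ and $g(1)=\Lambda$. Since $\ell(c)/c$ decreases for $c\ge1$,

$$g(d)-g(c)\le\min\{\ln(d/c),\ \ln(1/p_n)\}\qquad(1\le c\le d).\tag{1}$$

We also use

$$p_nc/2\le\ell(c)\le p_nc\qquad(1\le c\le1/p_n).\tag{2}$$

If $p_e\le p_n/2$, then $g$ is concave: it is concave on $c\ge1$, and $g(2)-g(1)\le\ln2\le\Lambda$.

## III. Problem Formulation and Analysis

### A. Optimal temporal resolution (OTR)

The input timeline partitions $\mathbb X$ into slices $B_1,\dots,B_T$, and $t(v)$ is the index of the slice containing $v$. An empty slice can be represented by an isolated dummy event. Deleting empty steps from an output timeline never lowers its gain.

**Definition 1** (*OTR* [1]). Maximize $\mathcal L$ over the timelines obtainable by repeated aggregation and disaggregation. One may merge all slices and then split them again, so every ordered partition of $\mathbb X$ is feasible.

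The heuristic of [1] disaggregates first and so never reverses two events. We name that restriction separately.

**Definition 2.** *Ordered OTR* requires $\tau(u)\le\tau(v)$ whenever $t(u)<t(v)$. *OD* replaces one given slice by any number of consecutive steps, and keeps every other slice as a step of its own. *2-OD* is OD with two new steps, either of which may be empty.

When $T=1$, OTR, ordered OTR and OD coincide.

**Theorem 1.** There are absolute constants $C$ and $K_0$ such that the following hold for all fixed $0<p_e<p_n<1$.

(a) OTR has a randomized algorithm with expected running time $O(n+|E|)$, loss $\ln K+3$, and ratio $1-(\ln K+3)/\Lambda$.

(b) Let $K\ge K_0$ and $\Delta=\ln K-2\ln\ln K-C$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm for OTR on directed networks has loss $\Delta$ or ratio $1-\Delta/\Lambda$. This holds even for $T=1$, and hence also for OD and ordered OTR.

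We prove (b) next and (a) in Section IV-A.

### B. The lower bound

We use two published theorems.

A *2-to-2 game* has a loopless multigraph without isolated vertices and a label set $[R]$. Each edge $ww'$ carries two permutations of $[R]$, which are inverted when the edge is read backward. A labeling $\sigma$ satisfies the edge if one of them maps $\sigma(w)$ to $\sigma(w')$.

**Fact 1** (2-to-2 Games Theorem [4], [5]). For every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish two kinds of games: those in which some labeling satisfies at least a $1-\delta$ fraction of the edges (YES), and those in which none satisfies more than a $\delta$ fraction (NO).

Give $\mathbb Z_k^R$ the uniform measure. Let $T_\rho f(x)$ be the mean of $f(y)$, where each $y_i$ independently equals $x_i$ with probability $\rho$ and is uniform otherwise. The influence of coordinate $i$ is $\mathrm{Inf}_i(f)=\mathbb E\,\mathrm{Var}_{x_i}f$.

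We need four standard properties. First, $\sqrt{\mathrm{Inf}_i}$ is a seminorm. Second, $T_\rho$ does not increase it. Third, composition with an $L$-Lipschitz function multiplies it by at most $L$. Fourth, $\sum_i\mathrm{Inf}_i(T_{1/2}f)\le1$ when $f$ has values in $[0,1]$.

**Fact 2** ([6, Thm. 4.4]; see also [7]). For all $k\ge2$, $0\le\rho<1$ and $\epsilon>0$ there is an $\eta_0\in(0,1]$, independent of $R$, with the following property. Every $u:\mathbb Z_k^R\to[0,1]$ whose influences are all at most $\eta_0$ satisfies

$$\mathbb E[u\,T_\rho u]\le(\mathbb Eu)^{2/(1+\rho)}+\epsilon.$$

Here the Gaussian noise stability in [6] has been replaced by its usual hypercontractive upper bound.

**Parameters.** Set $k=\lfloor K\rfloor-2$, so that $k\le\Lambda$ and $k\le1/p_n$. Let $\rho=1/\ln k$ and $\lambda=\lceil\ln k\rceil$. Take $\eta_0$ from Fact 2 with $\epsilon=1/k^2$, and put $\eta=\eta_0/k^4$. Apply Fact 1 with $\delta=\eta^2/(16k^2)$. None of these numbers depends on the size of the game.

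**Lemma 1.** Let $A_1,\dots,A_k:\mathbb Z_k^R\to[0,1]$ sum to 1. Suppose that their influences are at most $\eta$ and their means are at most $\psi$, where $1/k\le\psi\le1$. Then $\mathbb E\max_jT_\rho A_j\le200\psi$.

*Proof.* Put $\mu=2\psi$. Group the functions greedily, closing a group once its total mean reaches $\psi$. There are at most $1/\psi+1\le4/\mu$ groups, each of total mean at most $\mu$.

Let $A$ be the sum of one group. Define

$$P=T_\rho A,\qquad\theta=17\mu,\qquad h=\min\{1,(P-\theta)_+/\theta\}.$$

The influences of $A$ and $P$ are at most $k^2\eta$. As $h$ is a $k$-Lipschitz function of $P$, its influences are at most $k^4\eta=\eta_0$. Let $h'=h$ if $\mathbb Eh\le\mu$, and $h'=\mu h/\mathbb Eh$ otherwise.

Fact 2 applies to $u=(A+h')/2$, whose mean is at most $\mu$. The operator $T_\rho$ is self-adjoint, and all terms in the expansion of $\mathbb E[uT_\rho u]$ are nonnegative. Since $\mu\ge2/k$,

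$$\tfrac12\mathbb E[h'P]\le\mathbb E[uT_\rho u]\le\mu^2k^{2\rho}+k^{-2}\le(e^2+\tfrac14)\mu^2\le8\mu^2.$$

We have $P>\theta$ wherever $h'>0$. So $\mathbb Eh>\mu$ would give $\mathbb E[h'P]\ge\theta\mu=17\mu^2$, a contradiction. Hence $h'=h$ and $\mathbb E[hP]\le16\mu^2$.

Finally, $P\le2\theta+hP$ pointwise, and each $T_\rho A_j$ is at most the function $P$ of its group. Therefore

$$\mathbb E\max_jT_\rho A_j\le2\theta+(4/\mu)\cdot16\mu^2=196\psi.\qquad∎$$

**The cascade.** Let $\nu$ be the distribution on game vertices proportional to degree. A *move* from $w$ picks a uniform incident edge $ww'$ and one of its two permutations $\pi$ uniformly. If $w\sim\nu$, then $w'\sim\nu$. Define $y^\pi$ by $y^\pi_{\pi(i)}=y_i$. There are two kinds of events, all in one input slice.

*Table events.* Each vertex $w$ owns $k^3\deg(w)$ tables. A table $s$ has an event $(s,x)$ for every $x\in\mathbb Z_k^R$. Its only in-neighbor is $(s,x-\mathbf1)$, where $\mathbf1$ is the all-ones vector. Each table is thus a disjoint union of directed $k$-cycles. Let $N$ be the number of table events.

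*Probes.* There are $M=\lambda N$ probes, sampled independently. A probe picks $w\sim\nu$ and a uniform $x$, and then makes $k$ independent *draws*. A draw picks a move $(w',\pi)$ from $w$, a uniform table $s$ of $w'$, and a vector $y$ obtained from $x$ by the noise of $T_{\rho/2}$. It makes $(s,y^\pi)$ an in-neighbor of the probe. Repeated arcs are kept once. Probes have no outgoing arcs.

The cascade has polynomial size $n=N+M$. We compare likelihoods with $\mathcal L_0=p_n^{\,n}e^{-\Lambda N/k}$. The constants hidden in $O(1)$ are absolute.

**Lemma 2.** For a YES game, with probability at least 0.9 some timeline satisfies

$$\ln(\mathcal L/\mathcal L_0)\ge M(\ln k-\ln\ln k-O(1)).$$

*Proof.* Let $\sigma$ satisfy a $1-\delta$ fraction of the edges. For each table $s$ of $w$, put $\tau(s,x)=x_{\sigma(w)}\in\{0,\dots,k-1\}$. Exactly $N/k$ table events are spontaneous. The others have likelihood $p_n$.

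Consider a probe with choices $(w,x)$. Except with probability $2\delta\le2/k$, at least half of the edges at $w$ are satisfied. In that case each draw independently has probability at least $\rho/8$ of satisfying both $\pi(\sigma(w))=\sigma(w')$ and $y_{\sigma(w)}=x_{\sigma(w)}$. Such a draw lies at step $x_{\sigma(w)}$. By Chebyshev's inequality, there are at least $k\rho/16$ such draws, except with probability $32/(k\rho)$. The probability that some two draws coincide is at most $k^2/k^3$.

Call the probe *successful* if none of these exceptions occurs. It fails with probability at most $35\ln k/k$. By Markov's inequality, with probability at least 0.9 the fraction of failed probes is at most $350\ln k/k$.

Put each successful probe at step $x_{\sigma(w)}+1$. By (2), its likelihood is at least $p_nk\rho/32$. Put every other probe just after one of its in-neighbors, where its likelihood is at least $p_n$. Then

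$$\ln(\mathcal L/\mathcal L_0)\ge M\Big(1-\frac{350\ln k}{k}\Big)\ln\frac{k}{32\ln k}.\qquad∎$$

For soundness we must allow timelines that collapse the cycles, as in the introductory example. The next proof shows that the resulting spontaneous events cancel the benefit.

**Lemma 3.** For a NO game, with probability at least 0.9 every timeline satisfies

$$\ln(\mathcal L/\mathcal L_0)\le M(\ln\ln k+O(1)).$$

*Proof.* Fix a coloring $\chi$ of the table events by $\mathbb Z_k$ before the probes are sampled. The *crowding* of a cycle is the largest fraction of its events that share a color. Let $\varphi$ be the mean crowding of all cycles, and $\varphi_w$ the mean over the tables of $w$. These numbers lie in $[1/k,1]$, and $\varphi=\mathbb E_\nu\varphi_w$.

For a probe, let $Y$ be the largest number of its draws that share a color. We first prove

$$\mathbb EY\le\ln k+402k\varphi.\tag{3}$$

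Let $f_{w,j}(x)$ be the fraction of tables $s$ of $w$ with $\chi(s,x)=j$. Set

$$F_{w,j}=T_{1/2}f_{w,j},\qquad A_{w,j}(x)=\mathbb E\,F_{w',j}(x^\pi),\qquad\psi_w=\mathbb E\,\varphi_{w'},$$

where both expectations are over a move from $w$. Given $(w,x)$, a draw has color $j$ with probability $P_j=T_\rho A_{w,j}(x)$. Moreover, $\sum_jA_{w,j}=1$, $\mathbb EA_{w,j}\le\psi_w$, and $\mathbb E_\nu\psi_w=\varphi$.

Call $w$ *influential* if $\mathrm{Inf}_i(A_{w,j})>\eta$ for some $i,j$, and fix such a coordinate $i_w$. For each vertex define the list

$$S_w=\{i:\mathrm{Inf}_i(F_{w,j})\ge\eta/2\text{ for some }j\}.$$

It has at most $2k/\eta$ entries. Influences are convex and at most 1. So a move from an influential $w$ has $\pi(i_w)\in S_{w'}$ with probability at least $\eta/2$.

Label each vertex independently, using a fair coin to choose between $i_w$ and a uniform member of $S_w$. Use an arbitrary label if the chosen option is unavailable. The expected fraction of satisfied edges is at least

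$$\nu(\text{influential})\cdot\frac\eta2\cdot\frac14\cdot\frac\eta{2k}.$$

This is at most $\delta$, so $\nu(\text{influential})\le1/k$. Applying Lemma 1 at the other vertices gives

$$\mathbb E_{w,x}\max_jP_j\le200\varphi+1/k\le201\varphi.$$

Given $(w,x)$, the number $Z_j$ of draws of color $j$ is binomial, so $\mathbb Ee^{Z_j}\le e^{2kP_j}$. By Jensen's inequality,

$$\mathbb E[Y\mid w,x]\le\ln\sum_j\mathbb Ee^{Z_j}\le\ln k+2k\max_jP_j.$$

Averaging proves (3). In particular, $\mathbb EY\le402\lambda e^{k\varphi/\lambda}$.

The probes are independent, and there are $k^N\le e^M$ colorings. By Markov's inequality and a union bound, with probability at least 0.9 every coloring satisfies

$$\prod_{\text{probes}}Y\le10\,e^M(402\lambda)^Me^{k\varphi N}.\tag{4}$$

Assume (4). Take any timeline $\tau$, and color the table events by $\tau\bmod k$. Following parents backward from a table event leads to a spontaneous event on its cycle. The events that lead to a given spontaneous event occupy distinct consecutive steps, at most $k$ in number, so their colors differ. Hence at least $\varphi N$ table events are spontaneous.

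A probe has at most $Y$ parents, and $Y\ge1$, so its likelihood is at most $p_nY$. Using $\Lambda\ge k$ and $\varphi\ge1/k$,

$$\frac{\mathcal L(\tau)}{\mathcal L_0}\le e^{-\Lambda(\varphi-1/k)N}\prod Y\le e^{-(k\varphi-1)N}\prod Y\le10\,e^{M+N}(402\lambda)^M.\qquad∎$$

*Proof of Theorem 1(b).* We have $M=n\lambda/(\lambda+1)$. So the bounds of Lemmas 2 and 3 differ by at least $n(\ln K-2\ln\ln K-O(1))$. Choose $C$ so that this is at least $n(\Delta+3)$, and choose $K_0$ large enough that $\Delta>0$.

Suppose an algorithm has loss $\Delta+1$ on these instances. By Markov's inequality, it comes within $n(\Delta+2)$ of the optimum with probability at least $1/(\Delta+2)$. The best of a constant number of runs then distinguishes YES games from NO games with bounded error. By Fact 1, NP ⊆ BPP.

All in-degrees are at most $k$, so (1) gives $\Gamma^\star\le n(\Lambda+\ln k)$. Ratio $1-\Delta/\Lambda$ therefore implies loss $\Delta+\Delta\ln k/\Lambda\le\Delta+1$ for large $K$, which we have just excluded. ∎

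### C. Optimal disaggregation (OD) and ordered timelines

Theorem 1(b) needs large $K$. A deterministic reduction gives a smaller gap for all parameters.

**Theorem 2.** For all fixed $0<p_e<p_n<1$ there is an $\epsilon>0$ such that achieving loss $\epsilon$ or ratio $1-\epsilon$ is NP-hard for OD, OTR and ordered OTR. This holds for $T=1$ and acyclic networks of in-degree at most two.

*Proof.* Let $a=g(2)-g(1)>0$ and $b=\min\{a,\Lambda\}$. We use two gadgets. In each we place the new events optimally, given the steps of $u$ and $v$.

The gadget $\mathrm{Same}(u,v)$ is one new event with in-neighbors $u,v$. It gains $\Lambda+a$ if $\tau(u)=\tau(v)$, and $\Lambda$ otherwise.

The gadget $\mathrm{Next}(u,v)$ is a new event $w$ with sole in-neighbor $u$, together with $\mathrm{Same}(w,v)$. It gains $2\Lambda+a$ if $\tau(v)=\tau(u)+1$, and $\Lambda+\max\{a,\Lambda\}$ otherwise. Up to additive constants, the two gadgets thus pay rewards $a$ and $b$ when their conditions hold.

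Given a graph $H$, create an event without in-neighbors for each vertex, and two more such events $s_0,s_1$. For each edge $uv$, add:

- $\mathrm{Next}(u,v)$ and $\mathrm{Next}(v,u)$;
- the four Same gadgets between $\{u,v\}$ and $\{s_0,s_1\}$;
- $W=\lceil3a/b\rceil$ copies of $\mathrm{Next}(s_0,s_1)$.

If $\tau(s_1)\ne\tau(s_0)+1$, an edge earns at most $4a+b\le Wb+2a$. Otherwise it earns $Wb+2a+b$ when $\{\tau(u),\tau(v)\}=\{\tau(s_0),\tau(s_1)\}$, and at most $Wb+2a$ in all other cases.

So $\Gamma^\star$ equals a known constant plus $b\cdot\mathrm{maxcut}(H)$. We may assume that $H$ has no isolated vertices, so both $n$ and $\Gamma^\star$ are $O(|E(H)|)$. Also $\mathrm{maxcut}(H)\ge|E(H)|/2$. For small $\epsilon$, either guarantee would approximate the maximum cut within a constant ratio above 16/17, which is NP-hard [8]. ∎

The ratio in Theorem 1(a) tends to 1 as $\Lambda$ grows. This is not achievable when several input slices must stay in order.

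**Theorem 3.** There are absolute constants $\epsilon_0>0$ and $\Lambda_0$ such that, whenever $\Lambda\ge\Lambda_0$, ratio $1-\epsilon_0$ is NP-hard for OD and for ordered OTR on directed networks.

*Proof.* Let $H$ be a cubic graph with $h$ vertices and minimum vertex cover size $\kappa\ge h/2$. Approximating $\kappa$ within some absolute factor above 1 is NP-hard [9]. In both constructions, $B_1$ contains an event $y_v$ for each vertex and an event $z_e$ for each edge, with arcs $y_v\to z_e$ for $v\in e$. The slice $B_2$ contains an event $w_v$ for each vertex.

For OD with target $B_1$, add the arcs $y_v\to w_v$. Call $v$ *charged* if $w_v$ is spontaneous. For ordered OTR, instead add events $x_v$ to $B_1$, with arcs $x_v\to y_v$ and $x_v\to w_v$. Call $v$ charged if $y_v$ or $w_v$ is spontaneous.

In both cases, an uncharged $v$ has $y_v$ in the last step occupied by $B_1$, so $y_v$ is a parent of no $z_e$. The charged vertices, together with one endpoint for each spontaneous $z_e$, therefore cover $H$. Hence at least $\kappa$ events of positive in-degree are spontaneous.

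This bound is attained. Put all $x_v$, and the $y_v$ of a minimum cover, at step 0. Put the rest of $B_1$ at step 1. Put $B_2$ at step 2 for OD, and at step 1 for ordered OTR.

Let $n'\le7h/2$ be the number of events of positive in-degree. By (1),

$$\Lambda(n'-\kappa)\le\Gamma^\star\le(\Lambda+\ln2)(n'-\kappa).$$

Ratio $1-\epsilon_0$ thus determines $\kappa$ up to an error $O((\epsilon_0+1/\Lambda)h)$. This is NP-hard for small $\epsilon_0$ and large $\Lambda_0$. ∎

## IV. Solutions

### A. A matching algorithm for OTR

A *source component* is a strongly connected component with no entering arc. Choose one event of least in-degree from each source component of $G$, and call these $r$ events *roots*.

Algorithm 1 puts a small random sample of events at one step, which gives many parents to every event of high in-degree. Still smaller samples at earlier steps supply parents to the sampled events themselves. A graph search explains the rest.

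> **Algorithm 1** Seeded search
>
> **Require:** Network $G$, parameter $q\in[0,1/2]$
> **Ensure:** Timeline $\tau$
> 1. Give each event an independent rank $\xi_v$, with $\Pr[\xi_v=j]=(1-q)q^j$ for $j\ge0$.
> 2. Set $\tau(v)=-\xi_v$ if $\xi_v\ge1$, or $v$ is a root, or $v$ has an in-neighbor of rank 1.
> 3. While some unplaced $v$ has a placed in-neighbor $u$, set $\tau(v)=\tau(u)+1$.

*Proof of Theorem 1(a).* Every event is reachable from a root, so all events are placed. The expected time is linear.

In any timeline, an earliest event of each source component is spontaneous. On the other hand, a search from the roots gives every non-root a parent. By the choice of roots,

$$\Lambda(n-r)\le\Gamma^\star\le\sum_{v\text{ non-root}}g(d_v).$$

Both guarantees therefore follow if every non-root satisfies

$$\mathbb E[g(d_v)-g(c_v)]\le\ln K+3.\tag{5}$$

If $K=1/p_n$, take $q=0$. Every non-root gets a parent, and (1) gives (5).

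Otherwise take $q=1/(\Lambda+2)=1/K$. Let $Z$ count the in-neighbors of $v$ of rank $\xi_v+1$. If $\xi_v=0$, then $c_v\ge\max\{1,Z\}$. If $\xi_v\ge1$, then $c_v\ge Z$. By (1),

$$g(d_v)-g(c_v)\le\Lambda\cdot\mathbf1[\xi_v\ge1]+\ln\frac{d_v}{\max\{1,Z\}}.$$

Given $\xi_v=j$, the count $Z$ is binomial with $d_v$ trials and success probability $\gamma_j=(1-q)q^{j+1}$. Hence

$$\mathbb E\frac1{\max\{1,Z\}}\le\mathbb E\frac2{Z+1}\le\frac2{d_v\gamma_j}.$$

By Jensen's inequality, the logarithmic term has conditional mean at most $\ln(2/\gamma_j)$. Since $\mathbb E[\xi_v+1]=1/(1-q)$, the left side of (5) is at most

$$q\Lambda+\ln\frac2{1-q}+\frac{\ln(1/q)}{1-q}\le(1-2q)+(\ln2+2q)+(\ln K+1)<\ln K+3.\qquad∎$$

The algorithm is also useful at moderate parameters. Take $q=1/10$. A non-root of rank 0 has expected gain at least

$$\max\{\Lambda,\ g(d_v)-3.11\}\ge g(d_v)\,\Lambda/(\Lambda+3.11).$$

Rank 0 has probability 0.9, so the ratio for the whole of OTR exceeds 0.53 whenever $p_n\ge100p_e$.

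### B. Two-way disaggregation

**Theorem 4.** If $p_e\le p_n/2$, then 2-OD has a randomized polynomial-time algorithm of ratio 0.52.

*Proof.* Let $S\subseteq B_t$ be the first new step, and treat nonexistent neighboring slices as empty. Apart from a nonnegative constant, the gain is

$$\sum_{v\in S}g(|\mathrm{In}(v)\cap B_{t-1}|)+\sum_{v\in B_t\setminus S}g(|\mathrm{In}(v)\cap S|)+\sum_{v\in B_{t+1}}g(|\mathrm{In}(v)\cap(B_t\setminus S)|).$$

On $\{0,\dots,d\}$, the concave increasing function $g$ is a nonnegative combination of the functions $\min\{j,\cdot\}$ for $1\le j\le d$. So the gain is a nonnegative combination of polynomially many terms

$$\zeta\cdot\min\{j,z_1+\dots+z_d\},\qquad1\le j\le d.$$

The $z_i$ are membership literals, $[u\in S]$ or $[u\notin S]$. The gate $\zeta$ is such a literal or the constant 1. No variable occurs twice in a term. Put $s=d/j$. We compute two solutions and return the better one.

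*First solution.* Replace each term by its lower bound $\zeta\sum_iz_i/s$, which is at least $1/s$ times the term. The resulting objective is a nonnegative combination of single literals and products $[u\in S][v\notin S]$. After adding a source and a sink for the single literals, this is a weighted maximum directed cut problem, which has a 0.874-approximation [10]. The expected gain is therefore at least the weighted sum of the terms' values at the optimal split, each multiplied by $0.874/s$.

*Second solution.* Let $\beta(s)=(1+s)^2/(8s)$ for $s\le2$, and $\beta(s)=9/16$ for $s\ge2$. Relax the membership variables to $x_v\in[0,1]$. For each term add a variable $y$ with $0\le y\le\zeta$ and $jy\le\sum_iz_i$. Maximize the weighted sum of $\beta(s)jy$ by linear programming. Using Trevisan's rounding [11], put $v$ in $S$ independently with probability $1/4+x_v/2$.

We claim that each term has expectation at least $\beta(s)jy$. Its gate is true with probability at least $A=1/4+y/2$. The mean success probability of its $d$ literals is at least $p=1/4+y/(2s)$.

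Among sums of $d$ independent trials with a given mean, the binomial minimizes the expectation of a concave function [12, Thm. 3]. By this and monotonicity, we may take all $d$ probabilities to equal $p$. Split the trials into $j$ groups of size $\lfloor s\rfloor$ or $\lceil s\rceil$, and count the groups that contain a success. This shows that the term has expectation at least $jAh_s$, where

$$h_s=1-(1-p)^{\lfloor s\rfloor}\big(1-(s-\lfloor s\rfloor)p\big).$$

For $1\le s\le2$ we have $h_s=sp-(s-1)p^2$. With $\omega=2y/s$, expansion gives

$$64\big(Ah_s-\beta(s)y\big)=(1-\omega)^2\big(3s+1-s(s-1)\omega\big).$$

This is nonnegative because $s(s-1)\omega\le2$.

For $s>2$, let $p'=1/4+y/4\le1/2$, the value of $p$ at $s=2$. Then $p'-p=y(s-2)/(4s)$, so $1-p\le(1-p')e^{y(s-2)/(2s)}$. Since $y/s\le p$,

$$1-h_s\le(1-p)^2e^{-(s-2)p}\le(1-p')^2e^{(s-2)(y/s-p)}\le1-h_2.$$

Thus $Ah_s\ge Ah_2\ge9y/16$, which proves the claim.

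The optimal split is feasible for the linear program. So the second solution has the same kind of guarantee as the first, with multiplier $\beta(s)$.

*Combination.* Average the two guarantees with weights 0.075 and 0.925. For $s\ge2$, the combined multiplier is at least $0.925\cdot9/16>0.5203$. For $s\le2$, it equals

$$0.23125+0.115625\,s+0.181175/s,$$

which exceeds 0.5207 by the AM–GM inequality. The slack above 0.52 absorbs the rounding of the weights to finite precision. ∎

### C. Full algorithm for ordered timelines

**Theorem 5.** If $p_e\le p_n/2$, then ordered OTR and OD have randomized polynomial-time algorithms of ratio 1/4. As $\Lambda\to\infty$, they have such algorithms of ratio $1/2-O(\ln\Lambda/\Lambda)$, uniformly in $p_n$.

We first choose the steps available to each slice, and then place the events.

A *frame* assigns to slice $t$ an interval $I_t=[a_t,b_t]$ of one or two integers, with $a_{t+1}-b_t\in\{0,1\}$. For OD, all these differences must be 1, and only the target slice may have two steps. Every timeline with $\tau(v)\in I_{t(v)}$ for all $v$ is feasible.

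For $i\in I_{t(v)}$, let

$$D(v,i)=\{u\in\mathrm{In}(v):i-1\in I_{t(u)}\},\qquad e_v=\max_i|D(v,i)|.$$

Let $G_I$ have an arc $u\to v$ whenever $u$ lies in some $D(v,i)$, and let $r_I$ be its number of source components. The *value* of the frame is

$$\Phi(I)=\Lambda(n-r_I)+\sum_v(g(e_v)-\Lambda)_+.$$

**Lemma 4.** A frame with $\Phi(I)\ge\Gamma^\star$ can be found in polynomial time.

*Proof.* Take an optimal $\tau$ without empty steps. Let $a_t^\star$ and $b_t^\star$ be the first and last steps of slice $t$. Shorten every interval of more than two steps to two, and keep the differences $a^\star_{t+1}-b^\star_t\in\{0,1\}$. This gives a frame $I$.

For $v\in B_t$, set $i=a_t$ if $\tau(v)=a_t^\star$, and $i=b_t$ otherwise. We show that every parent $u$ of $v$ lies in $D(v,i)$. If $u\in B_t$, then $i-1=a_t$, as required. Otherwise $u\in B_{t'}$ with $t'<t$, and

$$1=(\tau(v)-a_t^\star)+(a_t^\star-b_{t'}^\star)+(b_{t'}^\star-\tau(u)).$$

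The three summands are nonnegative integers. The first equals $i-a_t$. The second is at most 1, so no intermediate slice was shortened, and it equals $a_t-b_{t'}$. The third therefore equals $b_{t'}-(i-1)$. It is 1 only if slice $t'$ has at least two steps. Hence $i-1\in I_{t'}$.

It follows that $c_v\le e_v$, and that an earliest event of each source component of $G_I$ is spontaneous. Now $\Gamma^\star$ equals $\Lambda$ times the number of non-spontaneous events, plus $\sum_v(g(c_v)-\Lambda)_+$. So $\Gamma^\star\le\Phi(I)$.

It remains to maximize $\Phi$. No arc of $G_I$ goes to an earlier slice, so each strongly connected component lies within a slice. Thus $\Phi$ is a sum over slices. The contribution of slice $t$ depends only on $|I_t|$ and on which slices up to $t$ have $a_t-1$ or $a_t$ in their intervals.

After slice $t$, record the two sets $\{t'\le t:b_t-1\in I_{t'}\}$ and $\{t'\le t:b_t\in I_{t'}\}$. Both are intervals of indices, so there are $O(T^4)$ records. The record and one of at most four choices for the next slice determine its contribution and the next record. Dynamic programming therefore finds the best frame. ∎

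*Proof of Theorem 5.* Take the frame of Lemma 4. Choose a root in each source component of $G_I$, and a spanning forest of $G_I$ directed away from these roots. Non-roots have $e_v\ge1$, so

$$\Phi(I)=\sum_{v\text{ non-root}}g(e_v)+\sum_{v\text{ root}}(g(e_v)-\Lambda)_+.\tag{6}$$

Let $i_v$ be a step with $|D(v,i_v)|=e_v$.

For ratio 1/4, place every event independently and uniformly in its interval. Event $v$ lands at $i_v$ with probability at least 1/2, and then has at least $e_v/2$ parents in expectation. Concavity gives $g(c)\ge c\,g(e_v)/e_v$ for $0\le c\le e_v$ when $e_v\ge1$. So the expected gain of $v$ is at least $g(e_v)/4$, and the total is at least $\Phi(I)/4$.

For the second ratio, assume $\Lambda>8$. Call $v$ *heavy* if $e_v\ge\Lambda^2$, and *light* otherwise. Make each event a *seed* independently with probability $1/\Lambda$. Place the seeds, roots and heavy events independently and uniformly in their intervals.

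Place each remaining event $v$ in forest order. Let $u$ be its forest predecessor, and fix $i$ with $u\in D(v,i)$. If both intervals have two steps, put $v$ at $i$ exactly when $u$ is at $i-1$. Otherwise place $v$ independently and uniformly. Given the seeds, induction shows that every event is uniform in its interval. Hence $u$ is a parent of $v$ with probability at least 1/2.

We now compare each event with its term in (6).

- A light non-root has expected gain at least $(1-1/\Lambda)\Lambda/2$. By (1), its term is at most $\Lambda+2\ln\Lambda$.
- For a heavy $v$, each member of $D(v,i_v)$ is independently a seed at step $i_v-1$ with probability at least $1/(2\Lambda)$. By Chebyshev's inequality, at least $e_v/(4\Lambda)$ members are, except with probability $8/\Lambda$. This is independent of the step of $v$. By (1), its expected gain is at least $\frac12(1-8/\Lambda)(g(e_v)-\ln(4\Lambda))$. Its term is at most $g(e_v)$, and $g(e_v)\ge\Lambda$.
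- A light root has a term of at most $2\ln\Lambda$. The term is zero unless the root's component also contains a non-root. So these terms total at most $2(n-r_I)\ln\Lambda\le(2\ln\Lambda/\Lambda)\Phi(I)$.

Summing gives $\mathbb E\Gamma\ge(1/2-O(\ln\Lambda/\Lambda))\Phi(I)$. ∎

Table I collects the ratios.

| Problem | Ratio in [1] | Ratio proved here | Ratio ruled out |
|---|---|---|---|
| OTR | none | $1-\frac{\ln K+3}{\Lambda}$ | $1-\frac{\ln K-2\ln\ln K-C}{\Lambda}$, for $K\ge K_0$ |
| OD, ordered OTR | none | $\frac14$; also $\frac12-O(\frac{\ln\Lambda}{\Lambda})$ | $1-\epsilon_0$, for $\Lambda\ge\Lambda_0$ |
| 2-OD | $\frac12$ | $0.52$ | not studied |

TABLE I. Ratios for the gain under IC. The algorithms in the last two rows assume $p_e\le p_n/2$. The lower bounds concern directed networks, and assume NP ⊄ BPP and P ≠ NP respectively.

## V. Related Work

The closest work is [1], which supplies the problems, the model, and the only earlier guarantee for disaggregation that we know of. Aggregation alone is solved by dynamic programming in [2]. Magner, Kaminski and Bogdanov [13] study its statistical counterpart for oversampled cascades.

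The ratio 1/2 of [3] is optimal for general nonnegative submodular functions given by a value oracle [14], so Theorem 4 has to use the explicit form of the gain. Du [15] applies decomposition and rounding to related explicit objectives under down-closed constraints. Work on digraph ordering [16] and on functions of left-degrees [17] counts all earlier neighbors, whereas IC counts only those in the preceding step.

Several of our tools are borrowed. The tables and the decoding by influences follow Khot, Kindler, Mossel and O'Donnell [7]. Querying many weakly correlated copies of one hidden point is the test of Manurangsi, Nakkiran and Trevisan [18], who also observed that $d$-to-1 games can replace unique games in it. Lemma 1 is a relative of their main lemma. Sparsifying a reduction by random sampling appears in [19]. Seeding a random set and then repairing the remainder is the classical argument for small dominating sets [20].

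The reduction of [18] forces its tables to be balanced by folding. A timeline cannot be constrained in that way. Our cycles instead charge for imbalance through spontaneous events, and Lemma 3 shows that this charge matches the tradeoff in Algorithm 1.

## VI. Conclusion

For independent cascades on directed networks, we have sharpened the NP-hardness of OTR to an asymptotically exact threshold. Unless NP ⊆ BPP, the best achievable loss is $(1+o(1))\ln K$ per event, and linear time suffices to reach it. For $p_e\le p_n/2$, we have also improved the ratio for a two-way split and given constant ratios for complete order-preserving timelines.

The $\ln\ln K$ term of the threshold remains open, as do the exact constants for the order-preserving problems and the threshold for undirected networks. Our results do not cover the linear threshold and network growth models of [1].
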